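# Partial linear single index models with distortion errors that mix the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Covariate-adjusted regression lets an observed confounder rescale each covariate separately. We ask what can be learned in a partial linear single index model when the confounder may also mix the covariates of the linear part, with no distortion on average. When the distortion is a continuous invertible matrix, we determine the identified set of the slope exactly. A nonzero slope is identified under every such distortion if and only if the undistorted law has finitely many linear symmetries in these covariates. For normal designs, the identified set can be an affine space containing vectors with disjoint supports. With finitely many symmetries, we give an explicit root-$n$ asymptotically normal estimator. It requires four moments, distortions of Hölder exponent above $1/2$, and a preliminary regression with error $o_P(n^{-1/4})$. We also allow arbitrary measurable one-to-one distortions. If the two groups of covariates share no nonconstant function, a nonzero slope is identified under all of these if and only if an inverse regression matrix is nonsingular.

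**Keywords** Covariate adjusted · Identified set · Inverse regression · Measurement errors · Single index · Symmetry group · Variable selection

## 1 Introduction

Partial linear single index models (Carroll et al. 1997; Xia and Härdle 2006) combine interpretable slopes with a flexible effect of further covariates. They take the form

$$Y=X^\tau\beta_0+g(Z^\tau\theta_0)+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0, \tag{1}$$

where $X\in\mathbb R^p$, $Z\in\mathbb R^q$, $g$ is unknown and $\tau$ denotes transposition. Zhang et al. (2013) studied (1) when one observes $Z$, a scalar confounder $U$ independent of $(Y,X,Z)$, and

$$\tilde Y=\phi(U)Y,\qquad \tilde X=\psi(U)X,\qquad E\phi(U)=1,\quad E\psi(U)=I_p. \tag{2}$$

Their matrix $\psi(U)$ is diagonal. This form of distortion goes back to Şentürk and Müller (2005). Cui et al. (2009) treated nonlinear regression, and Delaigle et al. (2016) treated nonparametric regression, allowing zero means and distortions that change sign. To our knowledge, the covariate-adjusted literature always distorts one coordinate at a time.

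Yet (2) makes sense for a full matrix, and interference between measurements on the same specimen would produce one. Ignoring it has consequences. Take $\beta_0=(1,0)^\tau$, $\tilde X_1=X_1+a(U)X_2$, $\tilde X_2=X_2$ and $\phi=1+a>0$, where $a\not\equiv0$ has mean zero. The coefficient of $\tilde X$ given $U$ is $\beta_0(U)=(1+a)(1,-a)^\tau$. The population formula of Zhang et al. (2013) then assigns the slope $-Ea^2$ to the irrelevant $X_2$. Their selection rule uses the first principal component of $E\{\beta_0(U)\beta_0(U)^\tau\}$. This component also retains $X_2$, because the off-diagonal entry is $-E\{a^2(2+a)\}<0$.

We therefore ask how much of the form of the distortion is needed to learn $\beta_0$. Must it be diagonal, or even linear?

The closest work lies outside covariate adjustment. Gulrajani and Hashimoto (2022) related spurious linear maps between two domains to symmetries, and gave sufficient conditions for the map to be unique; see also Timilsina et al. (2024). Xi and Bloem-Reddy (2023) described the indeterminacies of latent variable models by measure-preserving maps, and noted that a target can be identified when the latent variables are not. We use both ideas. Zemel and Panaretos (2019) recovered a law from random deformations with identity mean that are gradients of convex functions. In (2), that corresponds to symmetric positive definite $\psi$. None of these results says which slopes are compatible with the data when the distortion cannot be recovered.

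We find the exact identified set for matrix distortions, with a necessary and sufficient condition for it to be a point. We then drop linearity and characterize the designs that identify the slope under every one-to-one distortion. Finally, for matrix distortions, we construct one estimator that is root-$n$ consistent for every finite symmetry group, under regularity conditions and without knowledge of the group.

Section 2 contains the identification results, Sect. 3 the estimator, and Sect. 4 two analytic examples. Conditions and proofs are collected in the Appendix.

## 2 Identification and main results

A *structure* consists of a law for $(Y,X,Z,U)$ and a function $\phi$ satisfying Conditions (A1) and (A2), together with a distortion of $X$ from a specified class. Two structures are *equivalent* if they give the same law of $(\tilde Y,\tilde X,Z,U)$. The *identified set* consists of the slopes of all structures in the class that are equivalent to the true one. We write $M^{-\tau}=(M^{-1})^\tau$ and $v^{\otimes2}=vv^\tau$.

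### 2.1 Matrix distortions

Let $\psi$ in (2) be any continuous invertible matrix function (Condition (A3)). Define the symmetry group

$$G=\{R\in GL_p(\mathbb R):(Y,RX,Z)\overset d=(Y,X,Z)\}.$$

It is compact. Let $G^0$ be its identity component, and let $\Pi$ be the mean of $R$ under Haar probability on $G^0$. Thus $\Pi$ projects onto the vectors fixed by $G^0$. Put

$$\mathcal L=\operatorname{span}\{\psi(u)(R-\Pi):u\in[0,1],\ R\in G^0\}.$$

**Theorem 1** *Under Conditions (A1)–(A3), the following hold in the class of matrix distortions.*

(a) *The identified set is*

$$\mathcal B=\{(\Pi+L)^{-\tau}\beta_0:\ L\in\mathcal L,\ \det(\Pi+L)\ne0\}.$$

*If $\psi$ is $C^k$, $k\le\infty$, each point of $\mathcal B$ is attained with a $C^k$ distortion. The component $g(Z^\tau\theta_0)$ is always identified.*

(b) *$\mathcal B=\{\beta_0\}$ if and only if*

$$\beta_0^\tau\psi(u)(I-\Pi)=0\quad\text{for all }u. \tag{3}$$

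(c) *If $G$ is finite, then $\beta_0$ and $\psi$ are identified. If $G$ is infinite and $\beta_0\neq0$, then $\beta_0$ is unidentified for a set of distortions that is open and dense in the uniform norm.*

The identified set is explicit for normal designs.

**Corollary 1** *Assume (A1)–(A3). Let $X\mid Z\sim N\{\mu_X(Z),\Sigma\}$, and let $\varepsilon$ be independent of $(X,Z)$. Let $\mathcal C$ be the smallest linear space containing $\Sigma\beta_0$ and, almost surely, $\mu_X(Z)$.*

*If $\dim\mathcal C\ge p-1$, then $\beta_0$ is identified. Otherwise it is identified if and only if $\Sigma\psi(u)^\tau\beta_0\in\mathcal C$ for all $u$. If this fails and $\dim\mathcal C\le p-3$, then $\mathcal B=\beta_0+\mathcal C^\perp$.*

*Remark 1* The space $\beta_0+\mathcal C^\perp$ does not depend on the size of the true distortion, which may be diagonal and arbitrarily close to $I$. No bound is placed on the derivatives of the rival distortions.

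### 2.2 Distortions of unspecified form

We now keep $\tilde Y=\phi(U)Y$ and assume only that

$$\tilde X=\Psi(U,X),\qquad E(\tilde X\mid X)=X,\qquad X\text{ is a.s. a function of }(\tilde X,U). \tag{4}$$

Let $T_1$ be the conditional law of $(Y,Z)$ given $X$, viewed as a random measure. Let $T_2$ be the mass that the conditional law of $X$ given $T_1$ assigns to the realized point $X$. It is zero when that law has no atoms. Define

$$T=(T_1,T_2),\qquad \mathcal V=\operatorname{Var}\{E(X\mid T)\}.$$

Note that $S=X^\tau\beta_0=E\{Y-g(Z^\tau\theta_0)\mid X\}$ is a function of $T$.

**Theorem 2** *Under Conditions (A1), (A2) and (A5), the following hold in the class of distortions (A4).*

(a) *For every true distortion, the identified set is contained in $\beta_0+\ker\mathcal V$. If $\mathcal V$ is nonsingular, both $\beta_0$ and $g(Z^\tau\theta_0)$ are identified.*

(b) *If $\beta_0\ne0$ and $v\in\ker\mathcal V$, there is a true distortion under which the identified set contains $\beta_0+v$.*

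*Remark 2* Part (a) holds because $T$ is a function of the true covariates that can be computed from the distorted data, so it serves as an instrument. Recovery of $X$ is not needed. The matrix $\mathcal V$ is that of sliced inverse regression (Li 1991), with $T$ as response. Dimension reduction relies on its rank being small, whereas we need full rank. The distortion built for (b) is discontinuous, and we do not claim that $\mathcal V$ must be nonsingular for identification within a class of smooth distortions.

The next condition involves only the marginal law of $X$.

**Corollary 2** *Assume (A2), and let $X$ have moments of all orders. Let $\kappa_j(b)$ be the $j$th cumulant of $X^\tau b$. Suppose that, for some $j_1,\dots,j_p\ge2$, the polynomial*

$$d(b)=\det\{\nabla\kappa_{j_1}(b),\dots,\nabla\kappa_{j_p}(b)\}$$

*is not identically zero. Then $G$ is finite, and $\mathcal V$ is nonsingular whenever $d(\beta_0)\ne0$. Such indices exist if the coordinates of $X$ are independent and at most one is normal.*

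For these designs, under (A5), almost every slope is identified with no model for the form of $\Psi$.

## 3 Estimation and variable selection for $\beta_0$

We return to matrix distortions. Write $W=(Y,X^\tau)^\tau$, $A(u)=\operatorname{diag}\{\phi(u),\psi(u)\}$ and $\tilde W=A(U)W$. Let $\mathfrak h$ be the space of block diagonal matrices of this shape. The function $\mu(Z)=E(W\mid Z)$ equals $E(\tilde W\mid Z)$, so it can be estimated from the distorted data. We observe $n$ independent copies of $(\tilde W,Z,U)$.

### 3.1 Algorithm for estimation

Let $\mathcal H$ be the complex $L^2$ space of the standard normal law on $\mathbb R^{p+1+q}$, regarded as a real Hilbert space. Define $F(w,z)\in\mathcal H$ by

$$F(w,z)(s,t)=\exp\{\mathrm i(s^\tau w+t^\tau z)\}.$$

**Step 1.** Sort the sample by $U_i$ into $J=\lfloor n^{1/2}/\log n\rfloor$ consecutive bins $\mathcal I_j$, whose sizes differ by at most one. Let $\pi_j=|\mathcal I_j|/n$, and let $\mathrm{av}_j$ denote averaging over $\mathcal I_j$. Put $\hat\Phi_j(B)=\mathrm{av}_jF(B\tilde W_i,Z_i)$. Let $\hat{\mathcal D}:\mathfrak h\to\mathcal H$ be the derivative of $\hat\Phi_1$ at $I$.

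**Step 2.** Start from $\hat B_0=I$. For $j=1,\dots,J$, compute

$$\hat H_j=\arg\min_{H\in\mathfrak h}\big\|\hat\Phi_j(\hat B_{j-1})+\hat{\mathcal D}H-\hat\Phi_1(I)\big\|,\qquad \hat B_j=(I+\hat H_j)\hat B_{j-1}.$$

**Step 3.** For $i\in\mathcal I_j$, set $\hat W_i=(\sum_l\pi_l\hat B_l^{-1})\hat B_j\tilde W_i$.

**Step 4.** With the estimator $\hat\mu_{-i}$ of Condition (A7), form

$$\hat\Upsilon=\frac1n\sum_{i=1}^n\Big[\hat W_i^{\otimes2}-\tilde W_i^{\otimes2}+\{\tilde W_i-\hat\mu_{-i}(Z_i)\}^{\otimes2}\Big],\qquad \hat\beta=\hat\Upsilon_{XX}^{-1}\hat\Upsilon_{XY},$$

where the subscripts denote blocks.

Step 2 solves one linear least squares problem per bin. Its norm is the Gaussian maximum mean discrepancy (Gretton et al. 2012), which Vega and Greiner (2022) used to align two domains linearly. Starting each bin from its predecessor avoids global optimization and prevents jumps between symmetric solutions. Binning and calibration are borrowed from Şentürk and Müller (2005) and Cui et al. (2009).

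### 3.2 Asymptotic results

Let $F_0(w,z)=F\{A(0)w,z\}$ and $\Phi=EF_0(W,Z)$. For $H\in\mathfrak h$, define

$$\mathcal DH=\frac{d}{d\lambda}EF_0(W+\lambda HW,Z)\Big|_{\lambda=0}.$$

If $G$ is finite, $\mathcal D$ is injective by Lemma 4. Write $\mathcal D^+=(\mathcal D^*\mathcal D)^{-1}\mathcal D^*$, $\Omega=EW^{\otimes2}$, $\gamma_0=(1,-\beta_0^\tau)^\tau$, and

$$\Lambda_i=\mathcal D^+\{F_0(W_i,Z_i)-\Phi\},\qquad \Xi_i=\{A(U_i)-I\}\{(I+\Lambda_i)\Omega-W_i\mu(Z_i)^\tau\}.$$

**Theorem 3** *Assume (A1)–(A3), (A6) and (A7), and let $G$ be finite. Then $\hat\beta$ is well defined with probability tending to one, and*

$$\sqrt n(\hat\beta-\beta_0)=\frac{\Upsilon_{XX}^{-1}}{\sqrt n}\sum_{i=1}^n\Big[\{X_i-E(X_i\mid Z_i)\}\varepsilon_i+(0,I_p)(\Xi_i+\Xi_i^\tau)\gamma_0\Big]+o_P(1), \tag{5}$$

*where $\Upsilon_{XX}=E\operatorname{Var}(X\mid Z)$. The two terms in brackets are centered, square integrable and uncorrelated. Hence $\hat\beta$ is asymptotically normal, and $\{r:|\hat\beta_r|>n^{-1/4}\}$ equals the support of $\beta_0$ with probability tending to one.*

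*Remark 3* The first term of (5) is that of Robinson's (1988) estimator on undistorted data. The second vanishes when there is no distortion. We make no efficiency claim.

*Remark 4* The index needs no calibration, since $\mu(z)^\tau\gamma_0=g(z^\tau\theta_0)$. Let $\hat\Theta$ be an asymptotically linear estimator of a weighted average derivative $\Theta=E\{w(Z)\nabla\mu(Z)^\tau\}$, such as that of Powell et al. (1989). Suppose $\Theta\gamma_0\ne0$ and $\theta_0$ is a unit vector with positive first entry. By the delta method, $\hat\Theta(1,-\hat\beta^\tau)^\tau$, normalized in the same way, is root-$n$ asymptotically normal for $\theta_0$.

*Remark 5* Theorem 3 is pointwise in the design, and near symmetry is costly for every method. Let $P_0$ be a law of $(Y,X,Z)$ whose identified set contains $b\neq\beta_0$, attained by $R(\cdot)$ and $K$ as in Sect. A.3. Let $P$ have slope $\beta_0$ and lie at Hellinger distance $\delta$ from $P_0$. Under $P$, the structures with covariates and distortions $(X,\psi)$ and $(KX,\psi RK^{-1})$ have slopes $\beta_0$ and $b$. Their observed laws are within distance $2\delta$, so no test separates them when $n\delta^2\to0$.

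## 4 Examples

*Example 1* Take Case 1 of Example 2 in Zhang et al. (2013), with the distortions of their Example 1. There $p=12$,

$$\beta_0=(3,2,1.5,0.2,0.3,0.15,0,\dots,0)^\tau,$$

and $(X,Z)$ is normal with covariances $2^{-|r-s|}$, $EX_r=5$ and $EZ=0$. The distortion is diagonal, with $\psi_r(u)=(u+r)/(3.5+r)$ on $[1,6]$, an interval we may rescale to $[0,1]$.

Let $\Sigma_0=\operatorname{Var}(X)$ and $a=(2^{r-13})_{r\le12}$. Then $\mu_X(Z)=5\cdot\mathbf 1+aZ_1$ and $\Sigma=\Sigma_0-aa^\tau$, so $\mathcal C=\operatorname{span}(\mathbf 1,a,\Sigma_0\beta_0)$. On the coordinates $r\ge7$, these vectors are nonzero multiples of $1$, $2^r$ and $2^{-r}$. They are linearly independent on any three such coordinates.

We have $\psi(u)\beta_0=\beta_0+(u-3.5)\eta$ with $\eta_r=\beta_{0,r}/(3.5+r)$. If $\Sigma\eta\in\mathcal C$, then $\Sigma_0\eta\in\mathcal C$, and the coordinates $r\ge7$ force $\Sigma_0\eta$ to be a multiple of $\Sigma_0\beta_0$. This is false, so Corollary 1 gives a nine-dimensional identified set. That set contains a vector supported on $\{7,8,9\}$. Thus the same observed law arises, with smooth matrix distortions, from a model in which all six relevant covariates are irrelevant.

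*Example 2* Let $X$ have $p\ge2$ independent standard exponential coordinates and be independent of $(Z,\varepsilon)$. With indices $2,\dots,p+1$, the polynomial $d(b)$ is a nonzero multiple of $\prod_rb_r\prod_{r<s}(b_s-b_r)$. Every slope is therefore identified under matrix distortions.

Here $T$ is equivalent to $S$. If $\beta_{0,r}=0$, then $E(X_r\mid S)$ is constant. If $\beta_{0,r}=\beta_{0,s}$, then $E(X_r-X_s\mid S)=0$. Consequently, a nonzero slope is identified under all distortions (4) if and only if its entries are nonzero and distinct.

## A Appendix

### A.1 Conditions

(A1) $U$ takes values in $[0,1]$, has a density bounded away from zero there, and is independent of $(Y,X,Z)$. Also $\tilde Y=\phi(U)Y$, where $\phi$ is continuous and positive and $E\phi(U)=1$.

(A2) Model (1) holds, $0<EY^2<\infty$, $E|X|^2<\infty$, and $E\operatorname{Var}(X\mid Z)$ is nonsingular.

(A3) $\tilde X=\psi(U)X$, where $\psi:[0,1]\to GL_p(\mathbb R)$ is continuous and $E\psi(U)=I$.

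(A4) $\tilde X$ is integrable and satisfies (4), all functions being measurable.

(A5) A function of $X$ that equals a function of $Z$ almost surely is constant almost surely.

(A6) $\phi$ and $\psi$ are Hölder with exponent $\alpha\in(1/2,1]$, and $E|W|^4<\infty$.

(A7) The unsorted sample is split into two halves, and $\hat\mu_{-i}$ is computed from the half not containing $i$. Both estimators satisfy $\int|\hat\mu-\mu|^2dP_Z=o_P(n^{-1/2})$.

Condition (A5) holds, for instance, when the law of $(X,Z)$ has the same null sets as the product of its marginals. Condition (A7) is the usual cross-fitting requirement (Chernozhukov et al. 2018) for the $q$-dimensional regression of $\tilde W$ on $Z$.

Two observations are used throughout. First, (A2) gives

$$\beta_0=\{E\operatorname{Var}(X\mid Z)\}^{-1}E\operatorname{Cov}(X,Y\mid Z). \tag{6}$$

Second, $\phi(U)=E(|\tilde Y|\mid U)/E|\tilde Y|$ is identified. An equivalent structure, marked by primes, can therefore be realized on the original probability space. It has the same $Y$, and $X'$ is obtained by applying its inverse distortion to $(\tilde X,U)$.

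### A.2 Technical lemmas

**Lemma 1** *Under (A2), $G$ is a compact Lie group and $R^\tau\beta_0=\beta_0$ for $R\in G$. For $R\in G^0$ we have $R\Pi=\Pi R=\Pi=\Pi^2$. Moreover, $G$ is finite if and only if $\Pi=I$.*

*Proof* $G$ is a closed subgroup of $GL_p(\mathbb R)$ and preserves the positive definite matrix $EX^{\otimes2}$. Formula (6), applied to $(Y,RX,Z)$, gives $R^{-\tau}\beta_0=\beta_0$. The identities for $\Pi$ follow from invariance of Haar measure. They show that $\Pi=I$ exactly when $G^0$ is trivial, that is, when $G$ is finite. □

The next proof uses the chattering device of control theory (Warga 1972).

**Lemma 2** *Under (A1)–(A3), every sufficiently small $L_0\in\mathcal L$ equals $E[\psi(U)\{R(U)-\Pi\}]$ for some $C^\infty$ path $R:[0,1]\to G^0$.*

*Proof* Let $\mathfrak A=\operatorname{span}\{R-\Pi:R\in G^0\}$. A linear functional that is nonnegative at every $R-\Pi$ has Haar mean zero, so it vanishes on $\mathfrak A$. Thus $0$ is interior, in $\mathfrak A$, to the convex hull of these matrices. We can therefore choose $R_1,\dots,R_N\in G^0$ and positive weights $w_k$ summing to one such that the $R_k-\Pi$ span $\mathfrak A$ and $\sum_kw_k(R_k-\Pi)=0$.

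The matrices $E\{c(U)\psi(U)(R_k-\Pi)\}$, with $c$ continuous, span $\mathcal L$. Indeed, a functional annihilating them annihilates every $\psi(u)(R_k-\Pi)$. Hence there are functions $c_k(u;L)$, continuous in $u$ and linear in $L\in\mathcal L$, such that

$$L=\sum_kE\{c_k(U;L)\psi(U)(R_k-\Pi)\}.$$

This identity persists when $c_k$ is replaced by $\lambda_k=c_k+w_k(1-\sum_lc_l)$. The $\lambda_k$ sum to one, and $\lambda_k\ge w_k/2$ on some ball $\|L\|\le r$.

Partition $[0,1]$ into short intervals. Divide each interval $C$ into $N$ consecutive pieces of probabilities $E\{\lambda_k(U;L)1(U\in C)\}$, and put $R_L=R_k$ on the $k$th piece. The endpoints depend continuously on $L$, and the lengths are bounded below on the ball. Replace each jump by a fixed smooth path in $G^0$, constant near its ends, on a window of fixed small length.

The map $f(L)=E[\psi(U)\{R_L(U)-\Pi\}]$ is continuous and takes values in $\mathcal L$. Since $\psi$ is uniformly continuous, we obtain $\|f(L)-L\|\le r/2$ on the ball by taking first the intervals and then the windows short enough. For $\|L_0\|\le r/2$, the map $L\mapsto L_0+L-f(L)$ sends the ball into itself. At a Brouwer fixed point, $f(L)=L_0$. □

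The following construction is in the spirit of Rokhlin's (1952) classification of measurable partitions.

**Lemma 3** *Assume (A1), and let $U_0$ be a function of $U$ that is uniform on $[0,1)$. There is a function $X^*$ of $(X,U_0)$ such that*

(i) *$(X^*,T,Y,Z,U)\overset d=(X,T,Y,Z,U)$;*

(ii) *$X$ is almost surely a function of $(X^*,U_0)$;*

(iii) *$X$ and $X^*$ are independent given $T$.*

*Proof* By the definition of $T_1$, $X$ is independent of $(Y,Z,U)$ given $T$. Given $T_1$, further conditioning on $T_2$ selects either the atomless part of the law of $X$ or all atoms of one mass. So the law of $X$ given $T$ is either atomless or uniform on $k=k(T)$ points.

Fix a Borel isomorphism $\iota:\mathbb R^p\to\mathbb R$. Let $V$ be the left limit, at $\iota(X)$, of the conditional distribution function of $\iota(X)$ given $T$. Given $T$, it is uniform on $[0,1)$ or on $\{0,1/k,\dots,(k-1)/k\}$. Both sets are groups under addition modulo one. The pair $(T,V)$ is a function of $X$, and conditional quantiles give a measurable $\chi$ with $X=\chi(T,V)$ almost surely.

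In the two cases, let $V^*=V+U_0$ or $V^*=V+\lfloor kU_0\rfloor/k$, modulo one. Put $X^*=\chi(T,V^*)$. Given $(T,Y,Z,U)$, the variable $V^*$ is uniform on the group, which proves (i). It also follows that $X^*$ determines $(T,V^*)$, and subtracting the shift proves (ii). Finally, $V^*$ is uniform given $(T,V)$, which proves (iii). □

**Lemma 4** *Under (A1)–(A3), if $G$ is finite, then $\mathcal D$ is injective.*

*Proof* Let $\varphi(s,t)$ be the characteristic function of $(W,Z)$. If $\mathcal DH=0$, continuity and invertibility of $A(0)$ give $s^\tau H\nabla_s\varphi(s,t)=0$ everywhere. So $\varphi(e^{\lambda H^\tau}s,t)$ is constant in $\lambda$, and $(e^{\lambda H}W,Z)\overset d=(W,Z)$. Write $H=\operatorname{diag}(a,H_0)$. Since $0<EY^2<\infty$, we get $a=0$. Then $e^{\lambda H_0}\in G$ for all $\lambda$, so $H_0=0$. □

### A.3 Proof of Theorem 1

**Step 1.1** We describe all equivalent structures. Given one, put $K(u)=\psi'(u)^{-1}\psi(u)$, so that $X'=K(U)X$. Since $U$ is independent of $(Y,X',Z)$, the law of $(Y,K(u)X,Z)$ is the same for almost all $u$. By continuity it is the same for all $u$.

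Thus $R(u)=K(u)^{-1}K(0)$ is a continuous path in $G$ starting at $I$, and so lies in $G^0$. Writing $K=K(0)$ and using $E\psi'(U)=I$ and (6), we obtain

$$\psi'=\psi RK^{-1},\qquad X'=KR(U)^{-1}X,\qquad K=E\{\psi(U)R(U)\},\qquad \beta'=K^{-\tau}\beta_0. \tag{7}$$

Conversely, take any continuous path $R$ in $G^0$ for which $K=E\{\psi(U)R(U)\}$ is invertible. Then (7) defines an equivalent structure, because $(Y,X',Z)$ has the law of $(Y,KX,Z)$ given $U$.

Lemma 1 gives $X'^\tau\beta'=X^\tau\beta_0$. Taking expectations given $Z$ in (1) shows that $g(Z^\tau\theta_0)$ is identified.

**Step 1.2** We have $K-\Pi=E[\psi(U)\{R(U)-\Pi\}]\in\mathcal L$, which proves one inclusion in (a).

For the other, let $L\in\mathcal L$ with $\Pi+L$ invertible. By Lemma 2, for small $\lambda>0$ some smooth path gives $K=\Pi+\lambda L$. Since $L\Pi=0$,

$$\Pi+\lambda L=(\Pi+L)\{\Pi+\lambda(I-\Pi)\}.$$

The last factor is invertible and its transpose fixes $\beta_0$. Hence $K$ is invertible and $K^{-\tau}\beta_0=(\Pi+L)^{-\tau}\beta_0$. The distortion $\psi RK^{-1}$ is as smooth as $\psi$. This proves (a).

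**Step 1.3** The equality $(\Pi+L)^{-\tau}\beta_0=\beta_0$ is equivalent to $\beta_0^\tau L=0$. The admissible $L$ form an open subset of $\mathcal L$, and it contains $I-\Pi=E\{\psi(U)(I-\Pi)\}$. So $\mathcal B=\{\beta_0\}$ if and only if $\beta_0^\tau L=0$ on all of $\mathcal L$. As $R-\Pi=(I-\Pi)R$, this is (3).

**Step 1.4** If $G$ is finite, then $R\equiv I$ and $K=I$ in (7). If $G$ is infinite and $\beta_0\ne0$, choose $H$ with $\beta_0^\tau H(I-\Pi)\ne0$. Failure of (3) is an open condition. If $\psi$ satisfies (3), then $\psi(u)+\lambda(u-EU)H$ satisfies (A3) and violates (3) for small $\lambda\ne0$. □

### A.4 Proof of Corollary 1

By Lemma 1 and normality, $R\in G$ if and only if

$$R\mu_X(Z)=\mu_X(Z)\ \text{a.s.},\qquad R\Sigma R^\tau=\Sigma,\qquad R^\tau\beta_0=\beta_0.$$

Given the second identity, the third is equivalent to $R\Sigma\beta_0=\Sigma\beta_0$. Thus $G$ fixes $\mathcal C$ and acts as the full orthogonal group on $\mathcal N=\Sigma\mathcal C^\perp$, for the inner product $x^\tau\Sigma^{-1}y$.

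If $\dim\mathcal N\le1$, then $G$ is finite. Otherwise $\Pi$ projects onto $\mathcal C$ along $\mathcal N$, and (3) becomes the stated criterion.

Now let $k=\dim\mathcal N\ge3$ and suppose that (3) fails. The group $SO(k)$ spans all $k\times k$ matrices: its diagonal sign matrices span the diagonal ones, and multiplication by signed permutations gives the rest. Hence $\mathcal L$ consists of all maps that vanish on $\mathcal C$ and have range in $\mathcal M=\operatorname{span}_u\psi(u)\mathcal N$. Also $\mathcal M\supset\mathcal N$, because $E\psi(U)=I$.

Restricting $b^\tau(\Pi+L)=\beta_0^\tau$ to $\mathcal C$ shows that $\mathcal B\subset\beta_0+\mathcal C^\perp$. Conversely, let $b\in\beta_0+\mathcal C^\perp$. Choose $m\in\mathcal M$ with $\beta_0^\tau m=1$, and put $c=\Pi m$. Then $c\in\mathcal M\cap\mathcal C$ and $b^\tau c=1$. The matrix $L=(I-cb^\tau)(I-\Pi)$ belongs to $\mathcal L$. Since $(I-\Pi)c=0$, the matrix $\Pi+L=I-cb^\tau(I-\Pi)$ is invertible. Finally, $b^\tau(\Pi+L)=b^\tau\Pi=\beta_0^\tau$. □

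### A.5 Proof of Theorem 2

**Step 2.1** We show that equivalent structures have the same $T$. By (4), the pairs $(X,U)$ and $(\tilde X,U)$ generate the same $\sigma$-field up to null sets. Since $U$ is independent of $(Y,X,Z)$, it follows that $T_1$ is the conditional law of $(Y,Z)$ given $(\tilde X,U)$.

For almost all $(t,u)$, the map $\Psi(u,\cdot)$ is one-to-one on a set of full probability given $T_1=t$. So $T_2$ is the mass that the conditional law of $\tilde X$ given $(T_1,U)$ assigns to the point $\tilde X$. Both descriptions involve only $(Y,\tilde X,Z,U)$. Hence $T'=T$ almost surely.

**Step 2.2** As $T$ is a function of $X$ and also of $X'$,

$$E(X'\mid T)=E(\tilde X\mid T)=E(X\mid T)=:m.$$

Each of $X$ and $X'$ is independent of $Z$ given $T$. Computing $E(Y\mid T,Z)$ in both structures gives

$$m^\tau\beta_0+g(Z^\tau\theta_0)=m^\tau\beta'+g'(Z^\tau\theta').$$

By (A5), $m^\tau(\beta'-\beta_0)$ is constant, so $\beta'-\beta_0\in\ker\mathcal V$. If $\beta'=\beta_0$, the index components agree as well. This proves (a).

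**Step 2.3** Let $v\in\ker\mathcal V$, so that $v^\tau m=v^\tau EX$. Since $\beta_0^\tau\mathcal V\beta_0=\operatorname{Var}(S)>0$, there is $w$ with $w^\tau v=0$ and $w^\tau\beta_0=1$.

Splitting the binary digits of the probability integral transform of $U$ gives independent uniform variables $U_0$ and $U_1$. Take $X^*$ from Lemma 3 and define

$$X'=X^*-wv^\tau(X^*-EX),\qquad f=X+X'-m.$$

The map from $X^*$ to $X'$ is affine and invertible. Lemma 3 gives $E(X'\mid X)=E(X\mid X')=m$, and $m$ is a function of either $X$ or $X'$. Therefore

$$E(f\mid X)=X,\qquad E(f\mid X')=X'. \tag{8}$$

**Step 2.4** We make the distortion one-to-one by randomized rounding. Let $c:\mathbb R^p\to(0,1)^p$ be a Borel injection, and set

$$\tilde X=c(X)+\lfloor f-c(X)+U_1\mathbf 1\rfloor,$$

with integer parts taken coordinatewise. The fractional part of $\tilde X$ determines $X$. Since $U_1$ is independent of $(X,X')$, we have $E(\tilde X\mid X,X')=f$. By (8) and Lemma 3(ii), $\tilde X$ satisfies (A4) as a distortion of $X$ and as a distortion of $X'$.

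By Lemma 3(i), $U$ is independent of $(Y,X',Z)$. Also $\beta_0^\tau X^*=S$, because $S$ is a function of $T$. Thus

$$(\beta_0+v)^\tau X'=S+v^\tau EX.$$

Since $(Y,X^*,Z)\overset d=(Y,X,Z)$, Condition (A2) holds for $X'$ with slope $\beta_0+v$ and link $g-v^\tau EX$. This proves (b). □

### A.6 Proof of Corollary 2

If $v\in\ker\mathcal V$, then $E\{v^\tau(X-EX)\mid S\}=0$. Every joint cumulant of $v^\tau X$ with one or more copies of $S$ therefore vanishes. This means $v^\tau\nabla\kappa_j(\beta_0)=0$ for all $j\ge2$, so $v=0$ when $d(\beta_0)\ne0$.

If $e^{\lambda H}\in G$ for all $\lambda$, differentiating $\kappa_j(e^{\lambda H^\tau}b)=\kappa_j(b)$ gives $H^\tau b=0$ wherever $d(b)\ne0$. Hence $H=0$, and $G$ is finite.

For independent coordinates, $\kappa_j(b)=\sum_r\kappa_{r,j}b_r^j$, where $\kappa_{r,j}$ is the $j$th cumulant of $X_r$. By Marcinkiewicz's theorem (Lukacs 1970), a nonnormal law with all moments has infinitely many nonzero cumulants. Choose distinct $j_r\ge2$ with $\kappa_{r,j_r}\ne0$, using $2$ for a normal coordinate. The monomial $\prod_rb_r^{j_r-1}$ arises from exactly one term of the determinant, and its coefficient is nonzero. □

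### A.7 Proof of Theorem 3

**Step 3.1** We first bound the noise in the bins. Put $\Delta=J^{-\alpha}$, so that $\Delta^2+J/n=o(n^{-1/2})$. Let $A_0=A(0)$ and $A_j=\mathrm{av}_jA(U_i)$. For $i\in\mathcal I_j$, define

$$N_i=A_{j-1}^{-1}A(U_i)-I,\qquad N_i'=A_j^{-1}A(U_i)-I.$$

With probability tending to one, the empirical distribution function of $U$ is uniformly within $1/J$ of the true one. By (A1), any two adjacent bins then lie in an interval of length $O(1/J)$, and the first bin lies within $O(1/J)$ of zero. By (A6), $N_i$ and $N_i'$ are uniformly $O(\Delta)$. We work on this event.

Let $\xi_i=F_0(W_i,Z_i)-\Phi$. Let $\mathcal D_i$ be the derivative at zero of $H\mapsto F_0(W_i+HW_i,Z_i)$. Then $E\mathcal D_i=\mathcal D$ and $\|\mathcal D_i\|\le C|W_i|$. The inequality $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ gives

$$\|F_0(W_i+HW_i,Z_i)-F_0(W_i,Z_i)-\mathcal D_iH\|\le C\|H\|^2|W_i|^2. \tag{9}$$

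Using Hilbert–Schmidt norms, set

$$\rho_j=\Delta+\|\mathrm{av}_j\xi_i\|+\|\mathrm{av}_j\mathcal D_i-\mathcal D\|+\Delta^{-1}\|\mathrm{av}_j(\mathcal D_i-\mathcal D)N_i\|+\|\mathrm{av}_jW_i^{\otimes2}-\Omega\|.$$

Given $U_1,\dots,U_n$, each term inside a norm is an average of independent centered variables. So $E(\rho_j^2\mid U_1,\dots,U_n)\le C(\Delta^2+J/n)$, and

$$\rho_1^2+J^{-1}\sum_j\rho_j^2=o_P(n^{-1/2}),\qquad \max_j\rho_j^2\le\sum_j\rho_j^2=o_P(1). \tag{10}$$

**Step 3.2** We next expand one update. Define $Q_j$ by $\hat B_j=A_0(I+Q_j)A_j^{-1}$, so that $Q_0=0$. Let $r_j=\|Q_{j-1}\|+\rho_j+\rho_1$. The bounds in this step hold, with nonrandom constants, whenever $r_j$ is below a fixed small number.

For $i\in\mathcal I_j$, we have $\hat B_{j-1}\tilde W_i=A_0(I+K_i)W_i$, where $K_i=Q_{j-1}+N_i+Q_{j-1}N_i$. Put $\bar K_j=\mathrm{av}_jK_i=O(r_j)$. By (9) and the definition of $\rho_j$,

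$$\hat\Phi_j(\hat B_{j-1})=\Phi+\mathrm{av}_j\xi_i+\mathcal D\bar K_j+O(r_j^2).$$

The case $j=1$ shows that $\Gamma:=\mathcal D^+\{\hat\Phi_1(I)-\Phi\}=O(\rho_1)$.

The operator $H\mapsto\hat{\mathcal D}(A_0HA_0^{-1})$ differs from $\mathrm{av}_1\mathcal D_i$ by at most $C\Delta\,\mathrm{av}_1(1+|W_i|^2)$. It is therefore $\mathcal D+O(\rho_1)$. By Lemma 4 it is injective, and its least squares inverse is $\mathcal D^++O(\rho_1)$. Hence

$$A_0^{-1}\hat H_jA_0=\Gamma-\mathrm{av}_j\Lambda_i-\bar K_j+O(r_j^2).$$

Since $I+Q_j=(I+A_0^{-1}\hat H_jA_0)(I+\bar K_j)$, we obtain

$$Q_j=\Gamma-\mathrm{av}_j\Lambda_i+O(r_j^2). \tag{11}$$

**Step 3.3** Errors do not accumulate along the recursion. By (11),

$$\|Q_j\|\le C_1(\rho_1+\rho_j)+C_1\|Q_{j-1}\|^2.$$

When $\max_l\rho_l$ is small enough, induction gives $\|Q_j\|\le4C_1\max_l\rho_l$ for every $j$. Step 3.2 then applies to all bins, every $\hat B_j$ is invertible, and

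$$\|Q_j\|\le C_1(\rho_1+\rho_j)+\tfrac12\|Q_{j-1}\|.$$

Minkowski's inequality and (10) now yield

$$\sum_j\pi_j(r_j^2+\|Q_j\|^2)=o_P(n^{-1/2}). \tag{12}$$

**Step 3.4** The common error $\Gamma$ cancels in the normalization. For $i\in\mathcal I_j$,

$$\hat W_i=\hat M(I+Q_j)(I+N_i')W_i,\qquad \hat M=\sum_l\pi_lA_l(I+Q_l)^{-1}.$$

Let $\bar A=n^{-1}\sum_iA(U_i)$ and $\bar Q=\sum_j\pi_jQ_j$. By (11) and (12),

$$\bar Q=\Gamma-\frac1n\sum_i\Lambda_i+o_P(n^{-1/2}),\qquad \hat M=\bar A-\Gamma+\frac1n\sum_iA(U_i)\Lambda_i+o_P(n^{-1/2}).$$

In the second expansion we used $(\bar A-I)\Gamma=o_P(n^{-1/2})$. We also replaced $A_j\Lambda_i$ by $A(U_i)\Lambda_i$, which changes the average by $O_P(\Delta n^{-1/2})$. Thus $\hat M-I$ and $\bar Q$ are $o_P(n^{-1/4})$, and

$$\hat M-I+\bar Q=\frac1n\sum_iL_i+o_P(n^{-1/2}),\qquad L_i=\{A(U_i)-I\}(I+\Lambda_i). \tag{13}$$

Because $\mathrm{av}_jN_i'=0$,

$$\frac1n\sum_iN_i'W_i^{\otimes2}=\frac1n\sum_iN_i'(W_i^{\otimes2}-\Omega)=O_P(\Delta n^{-1/2}).$$

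By Cauchy–Schwarz and (12), $\sum_j\pi_jQ_j\,\mathrm{av}_jW_i^{\otimes2}=\bar Q\Omega+o_P(n^{-1/2})$. In the expansion of $n^{-1}\sum_i\hat W_i^{\otimes2}$, terms of second or higher order in $(Q_j,N_i')$ are $o_P(n^{-1/2})$ by (12). Together with (13), this gives

$$\frac1n\sum_i\hat W_i^{\otimes2}=\frac1n\sum_i\big(W_i^{\otimes2}+L_i\Omega+\Omega L_i^\tau\big)+o_P(n^{-1/2}). \tag{14}$$

**Step 3.5** Finally, we may replace $\hat\mu_{-i}$ by $\mu$ in $\hat\Upsilon$. By (A7) and the conditional Markov inequality,

$$\frac1n\sum_i|\hat\mu_{-i}(Z_i)-\mu(Z_i)|^2=o_P(n^{-1/2}).$$

For the cross term in either half, condition on the other half and on the $Z_i$. The term is then centered. Fourth moments give $\max_iE(|\tilde W_i|^2\mid Z_i)=o_P(n^{1/2})$, so its conditional variance is $o_P(n^{-1})$.

Combining this with (14) and $\tilde W_i-W_i=\{A(U_i)-I\}W_i$, we find

$$\hat\Upsilon=\frac1n\sum_i\Big[\{W_i-\mu(Z_i)\}^{\otimes2}+\Xi_i+\Xi_i^\tau\Big]+o_P(n^{-1/2}).$$

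The $\Lambda_i$ are bounded, so the summands are square integrable. Moreover, $E(\Xi_i\mid W_i,Z_i)=0$. This gives the centering and uncorrelatedness in (5), and shows that $\hat\Upsilon_{XX}\to\Upsilon_{XX}$ in probability.

Now $\hat\beta-\beta_0=\hat\Upsilon_{XX}^{-1}(0,I_p)\hat\Upsilon\gamma_0$ and $\{W_i-\mu(Z_i)\}^\tau\gamma_0=\varepsilon_i$, which proves (5). Asymptotic normality follows from the central limit theorem, and selection consistency from the root-$n$ rate. □
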